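# Efficient Inference of Temporal Causal Relations from Subsampled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When a vector autoregression is recorded only at every $k$th step, non-Gaussian noise can make its causal transition matrix identifiable. The matrix is usually estimated by maximum likelihood, with Gaussian mixtures standing in for the unknown noise distributions. We ask how accurate any estimator can be in this problem, and whether maximum likelihood achieves that accuracy. Each noise term is taken to be a Gaussian location mixture with an unknown variance and a bounded, nonparametric mixing distribution. We prove that the profile log-likelihood is asymptotically quadratic, with the semiparametric efficient information as its curvature. The maximum likelihood estimator is therefore asymptotically normal and efficient, and likelihood ratio tests for edges at the causal frequency have chi-squared limits. The asymptotic variance of each influence between distinct series stays bounded as $k$ grows. The same theorem applies to overcomplete independent component analysis and to errors-in-variables regression with unknown error distributions. Its main ingredient is a regularity theorem for the least favorable direction, proved in a space of entire functions.

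## 1. Introduction

Time series are often recorded more slowly than their variables interact, and a vector autoregression (VAR) fitted to such records can miss causal influences or invent them. Gong et al. (2015) showed that independent non-Gaussian noise can identify the transition matrix at the causal frequency. They estimated it by modeling each noise term as a Gaussian mixture and maximizing the likelihood. Tank et al. (2019) extended this approach to structural and mixed-frequency models, and Ding et al. (2019) gave a likelihood-free alternative. Other work concerns recovery of the graph alone (Liu et al., 2023) and Gaussian autoregressions (Palm & Nijman, 1984; Mlikota, 2026).

Identifiability does not tell us whether an estimated edge is significant, or how much information survives subsampling. If the noise is known to be a mixture with a fixed number of components, these are parametric questions. Usually, however, the mixture represents a distribution about which little is known. For this semiparametric problem we know of no limit distribution for the maximum likelihood estimator (MLE), and of no efficient estimator.

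The difficulty is that the residuals follow an *overcomplete* independent component analysis (ICA) model, with $nk$ sources and $n$ observed coordinates. Efficiency theory for ICA treats square mixing matrices, where the sources can be reconstructed and the efficient score is explicit (Amari & Cardoso, 1997; Chen & Bickel, 2006). Consistency of the MLE in semiparametric mixtures goes back to Kiefer & Wolfowitz (1956). Its efficiency was proved by van der Vaart (1996) in models where a sufficient statistic for the mixing distribution supplies a least favorable submodel. Here we have neither reconstructed sources nor such a statistic. The likelihood is also nonlinear in the unknown distributions, and recovering them is a severely ill-posed deconvolution problem.

We prove that the MLE is nevertheless efficient and that Wilks' theorem holds. No penalty, sample splitting or bias correction is needed. The proof rests on the observation that, after a Bargmann transform, perturbations of different sources concentrate near different complex lines. This separation implies that the least favorable direction can be approximated faster than any polynomial rate. It also makes interactions between the estimation errors of different sources negligible.

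Several tools come from earlier work. The two-sided comparison of profile likelihoods is due to Murphy & van der Vaart (2000), and approximate least favorable directions are familiar from sieve theory (Shen, 1997). Our covering bound uses moment matching as in Ghosal & van der Vaart (2001). Our comparison of Hellinger and chi-squared distances adapts an idea of Jia et al. (2023).

Section 2 sets up the model. Section 3 studies the information in the subsampled data, and Section 4 states the main theorem on estimation and testing. Section 5 concludes. Complete proofs are in the Supplementary Material.

## 2. Subsampled Autoregressions and Their Likelihood

At the causal frequency, let $x_t=Ax_{t-1}+e_t$ in $\mathbb R^n$, where the $e_t$ are i.i.d. with independent components. The recorded series $y_t=x_{kt}$ satisfies

$$y_t=A^ky_{t-1}+\sum_{l=0}^{k-1}A^le_{kt-l}.\tag{1}$$

The $i$th noise component is distributed as

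$$\sigma_iZ+W_i,\qquad Z\sim\mathcal N(0,1),\quad W_i\sim G_i,\tag{2}$$

with $Z$ and $W_i$ independent. The scale $\sigma_i$ lies in a fixed compact subinterval of $(0,\infty)$. The mixing distribution $G_i$ is any mean-zero distribution on a fixed interval $[-b,b]$. Both are unknown.

It costs nothing to treat the more general model

$$y_t=B(\theta)y_{t-1}+\varepsilon_t,\qquad \varepsilon_t=\sum_{j=1}^Ja_j(\theta)e_{j,t},\qquad J\ge2.\tag{3}$$

The scalar sources $e_{j,t}$ are independent. Source $j$ has distribution (2) with a known label $i=i(j)$, and several sources may share a label. The parameter $\theta$ ranges over a compact Euclidean set $\Theta$. The functions $B$ and $a_j$ are smooth, and the $a_j(\theta)$ span $\mathbb R^n$ for every $\theta\in\Theta$. In (1) we have $\theta=A$ and $B=A^k$, and the $a_j$ are the columns of $[I\ A\ \cdots\ A^{k-1}]$.

Write $\vartheta=(\theta,\sigma,G)$, and let $p_\vartheta$ be the density of $\varepsilon_t$. Given $y_0,\dots,y_T$, the conditional log-likelihood and its profile are

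$$L_T(\vartheta)=\sum_{t=1}^T\log p_\vartheta\big(y_t-B(\theta)y_{t-1}\big),\qquad \mathrm{pl}_T(\theta)=\max_{\sigma,G}L_T(\theta,\sigma,G).$$

The MLE $\hat\theta$ is any maximizer of $\mathrm{pl}_T$. The maxima exist by compactness.

## 3. Information about the Causal Relations in Subsampled Data

### 3.1. Assumptions

Let $\vartheta_0=(\theta_0,\sigma^0,G^0)$ be the true parameter. Write $p_0=p_{\vartheta_0}$, $B_0=B(\theta_0)$ and $a_j=a_j(\theta_0)$.

**A1.** The point $\theta_0$ is interior to $\Theta$, the spectral radius of $B_0$ is less than one, and the data are stationary.

**A2.** The support of each $G_i^0$ is a finite union of nondegenerate closed intervals. For some $c,\beta>0$, we have $G_i^0([w-r,w+r])\ge cr^\beta$ for all $w$ in the support and $0<r\le1$.

**A3.** If $B(\theta)=B_0$ and $p_\vartheta=p_0$, then $\theta=\theta_0$.

**A4.** The $a_j$ are nonzero. Any two that are parallel have the same label and different lengths.

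**A5.** For all large $r$, the map from $\theta$ and the noise cumulants of orders $2,\dots,r$ to $B(\theta)$ and the residual cumulants of those orders has an injective derivative at the truth.

Assumption A2 holds, for example, if $G_i^0$ has a density bounded below on its supporting interval. It requires no smoothness, and it is not imposed on the fitted distributions. Assumption A3 is identifiability, the property studied by Gong et al. (2015) and Tank et al. (2019). In (1) it is automatic if $A$ is the only $k$th root of $A^k$ in $\Theta$.

**Proposition 1.** *Consider model (1) under A1 and A2.*

*(i) If $A$ is invertible and $A,\dots,A^k$ have no zero diagonal entry, then A4 and A5 hold.*

*(ii) Suppose the $nk$ columns $a_j$ are pairwise nonparallel, and $cW_i$ has the law of $W_{i'}$ only when $i=i'$ and $c=1$. Then A3 holds for every $\Theta$.*

Part (i) covers almost every stable matrix, and every acyclic system with nonzero self influences. It also covers the two examples of Gong et al. (2015) in which $A^2$ is a multiple of $I$, so that the fitted VAR shows no influence between the series.

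### 3.2. The Information Bound

Change coordinates linearly so that the Gaussian part of $\varepsilon_t$ has covariance $I$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to real $L^2(p_0)$. We identify $s\in L^2(p_0)$ with the entire function

$$F(\zeta)=\int s(x)\,e^{\zeta\cdot x-\zeta\cdot\zeta/2}\,p_0(x)\,dx,\qquad\zeta\in\mathbb C^n,\tag{4}$$

where the dot product is bilinear. This is a weighted form of the transform of Bargmann (1961). Put

$$M_i(t)=\int e^{tw}\,dG_i^0(w),\qquad M_{-j}(\zeta)=\prod_{l\ne j}M_{i(l)}(a_l\cdot\zeta).$$

Perturbing each $M_i$ in a direction $m_i$ produces the score

$$\mathcal Sm(\zeta)=\sum_jm_{i(j)}(a_j\cdot\zeta)\,M_{-j}(\zeta).\tag{5}$$

Let $\mathcal P_d$ consist of the tuples $m=(m_i)$ of real polynomials of degree at most $d$ with $m_i(0)=m_i'(0)=0$. Let $\mathcal T$ be the closure of $\bigcup_d\mathcal S\mathcal P_d$, and let $\Pi$ be the orthogonal projection onto it. By Taylor approximation, $\mathcal T$ contains the scores for $\sigma$. It also contains the scores for bounded reweightings of $G^0$ that preserve mass and mean.

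Under $\vartheta$, the density of $y_t-B_0y_{t-1}$ given $y_{t-1}=y$ is

$$p_{\vartheta,y}(x)=p_\vartheta\big(x-(B(\theta)-B_0)y\big).$$

The score $\dot\ell(x,y)=\partial_\theta\log p_{\vartheta,y}(x)|_{\vartheta_0}$ is affine in $y$, and $\mathbb Ey_t=0$. Define the efficient score and information by

$$\psi(x,y)=\dot\ell(x,y)-\big(\Pi\dot\ell(\cdot,0)\big)(x),\qquad \mathcal I=\mathbb E\big[\psi\psi^\top(\varepsilon_t,y_{t-1})\big].$$

**Theorem 1.** *Assume A1 and A2.*

*(i) Under A5, the matrix $\mathcal I$ is positive definite.*

*(ii) In model (1), fix the noise laws and an invertible $A$ whose powers have no zero diagonal entry. For $i\ne i'$, the diagonal entry of $\mathcal I^{-1}$ corresponding to $A_{ii'}$ is bounded uniformly in $k$.*

For comparison, take $A=aI$ with $0<a<1$. The principal $k$th root of the least squares estimate of $A^k$ has asymptotic variances of order $k^{-2}a^{-2k}$. The gain from efficiency can thus be exponential in $k$. Part (ii) draws on the higher cumulants of the stationary law, which Recke & Hansen (2026) use for identification in continuous time.

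### 3.3. Regularity of the Least Favorable Direction

We have no formula for $\Pi\dot\ell$, and do not know it to be the score of any submodel. The following result takes the place of both.

**Theorem 2.** *Assume A1, A2, A4 and A5. For each component $s$ of $\dot\ell(\cdot,0)$ and every $K$,*

$$\inf_{m\in\mathcal P_d}\|\Pi s-\mathcal Sm\|=O(d^{-K}).$$

The rate matters. The fitted density has error $T^{-1/2}$ times a power of $\log T$, while the perturbations we can make within the model have degree only a small power of $\log T$. Theorem 2 makes the product of the estimation and approximation errors $o(T^{-1/2})$.

Proposition 1 and Theorem 1 are proved in Section 1 of the Supplementary Material, and Theorem 2 in Section 2.

## 4. Estimating and Testing the Causal Relations

### 4.1. Efficiency of Maximum Likelihood

Put $Z_T=\sum_{t=1}^T\psi(\varepsilon_t,y_{t-1})$ and

$$Q_T(\theta)=(\theta-\theta_0)^\top Z_T-\tfrac T2(\theta-\theta_0)^\top\mathcal I(\theta-\theta_0).$$

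**Theorem 3.** *Under A1–A5, the following statements hold as $T\to\infty$.*

*(i) For every fixed $C$,*

$$\sup_{|\theta-\theta_0|\le(\log T)^C/\sqrt T}\big|\mathrm{pl}_T(\theta)-\mathrm{pl}_T(\theta_0)-Q_T(\theta)\big|=o_P(1).$$

*(ii) We have*

$$\sqrt T(\hat\theta-\theta_0)=\mathcal I^{-1}Z_T/\sqrt T+o_P(1)\ \Rightarrow\ \mathcal N(0,\mathcal I^{-1}).$$

*The MLE is regular. The limit law of every regular estimator is a convolution of this normal law with another law.*

*(iii) If $\theta_0$ lies in an affine subspace $\mathcal H$ of codimension $r$, then*

$$2\Big(\max_\Theta\mathrm{pl}_T-\max_{\Theta\cap\mathcal H}\mathrm{pl}_T\Big)\Rightarrow\chi^2_r.$$

Regularity has its usual meaning: the centered and scaled estimator has the same limit law along all sequences $\theta_0+h/\sqrt T$, $(1+g_i/\sqrt T)G_i^0$ in the model with bounded $g_i$. The proof is in Section 3 of the Supplementary Material.

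Taking $\mathcal H=\{A_{ii'}=0\}$ gives a test of Granger noncausality *at the causal frequency*, with ordinary $\chi^2_1$ critical values. Inverting such tests gives confidence intervals for causal strengths. Neither procedure requires computing $\mathcal I$.

### 4.2. The Number of Components and the Subsampling Factor

Theorem 3 remains true if each $G_i$ is restricted to at most $m_T$ atoms, for any $m_T\ge(\log T)^3$. There is no upper restriction on $m_T$, so additional components cost nothing to first order.

Suppose $k$ is unknown but belongs to a finite set, and only the true value can reproduce the observed law. Then maximizing the likelihood over $k$ selects that value with probability tending to one, and the inference above is unchanged. Both claims are proved with Theorem 3.

### 4.3. Relation to Overcomplete ICA

**Corollary 1.** *In (3), let $B=0$ and let all labels be distinct. Assume A1 and A2, and let the matrices $a_ja_j^\top$ be linearly independent. Suppose the map from $\theta$ to the lines $\mathbb Ra_j(\theta)$ has an injective derivative at $\theta_0$, and no other $\theta$ gives the same unordered set of lines. Then the conclusions of Theorem 3 hold.*

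This allows up to $n(n+1)/2$ sources. One example is the errors-in-variables model of Reiersøl (1950), in which one observes $(e_1+e_2,\ \theta e_1+e_3)$ with $\theta_0\neq0$. Efficient estimators were known for Gaussian errors $e_2,e_3$ (Bickel & Ritov, 1987; van der Vaart, 1996). In Corollary 1 all three distributions are nonparametric.

## 5. Conclusion

For nonparametric Gaussian location mixtures, maximum likelihood extracts all the first-order information that subsampled data contain about the causal transition matrix. It also yields asymptotically calibrated tests at the causal frequency.

The results are pointwise asymptotic statements about the global maximizer, and do not show that the EM algorithm finds it. The noise class excludes heavy tails and unequal component variances within one noise term, and A2 excludes true mixing distributions with finitely many atoms. These cases, and the finite-sample accuracy of the approximations, remain open.

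---

# Supplementary Material

Constants $c,C>0$ may change from line to line. We write $\langle z\rangle=(1+|z|^2)^{1/2}$ and abbreviate "moment generating function" to mgf.

We use three classical facts about an entire function $M$ of exponential type with $M(0)=1$. Zeros are counted with multiplicity.

**E1** (Levin, 1996, Lecture 11). For each $\eta>0$ there is $C$ such that every interval $[r,(1+\eta)r]$ contains a radius $r'$ with $|M(t)|\ge e^{-C(1+r)}$ on $|t|=r'$.

**E2** (Titchmarsh, 1986, §3.9). We have $M'(t)/M(t)=\sum_z(t-z)^{-1}+O(1)$, where the sum is over zeros with $|z|\le2\langle t\rangle$.

**E3** (Levin, 1996, Lecture 17). If $M$ is the mgf of a compactly supported law, the number of its zeros in $|z|\le r$, divided by $r$, has a finite limit.

By Hadamard factorization, a compactly supported mean-zero law is determined by the zeros of its mgf. In particular, each $M_i$ has zeros.

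## 1. Proofs of Proposition 1, Theorem 1 and Corollary 1

In this section we use the original coordinates, with unit vectors $u_i$. Let $\kappa_i$ be the cumulant generating function of noise $i$. Dots denote derivatives in a direction $V$ of $\theta$.

To verify A5 it suffices to show that, for formal power series $g_i=O(t^2)$, the equations

$$\dot B=0,\qquad\sum_j\big[(\dot a_j\cdot\zeta)\kappa_{i(j)}'(a_j\cdot\zeta)+g_{i(j)}(a_j\cdot\zeta)\big]=0\tag{S1}$$

force $V=0$ and $g=0$. Indeed, the second equation splits by degree. The subspaces of those $V$ for which (S1) can be solved through degree $r$ decrease to $\{0\}$, so they equal $\{0\}$ for large $r$. With $V=0$, each degree is separately injective in $g$.

In model (1), let $K$ and $K_\pi$ be the cumulant generating functions of $\varepsilon_t$ and $y_t$. Then

$$K_\pi(\zeta)=\sum_{r\ge0}K\big((B^r)^\top\zeta\big),\qquad K_\pi(\zeta)-K_\pi(A^\top\zeta)=\sum_i\kappa_i(\zeta_i).\tag{S2}$$

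Call a monomial *mixed* if it involves at least two coordinates.

**Lemma 1.** *Let $A$ be stable and invertible, with nonzero diagonal entries. Suppose*

$$R_V(\zeta)=(V^\top\zeta)\cdot(\nabla K_\pi)(A^\top\zeta)$$

*has no mixed monomial. Then $V$ is diagonal, and $Vu_i=0$ unless $Au_i$ is parallel to $u_i$.*

*Proof.* The stationary mgf is entire. Hence $R_V$ is meromorphic on $\mathbb C^n$, and $\partial_i\partial_{i'}R_V=0$ for $i\ne i'$.

Fix $i$ and a zero $z\ne0$ of $M_i$, and put $a=Au_i$, $v=Vu_i$. The stationary mgf vanishes on $\{\zeta_i=z\}$ to some order $\nu\ge1$. Near a generic point of $\{a\cdot\zeta=z\}$, the function $R_V$ is therefore $\nu(v\cdot\zeta)/(a\cdot\zeta-z)$ plus a holomorphic function. Denoting coordinates by superscripts, we see that

$$\frac{2a^{i}a^{i'}\,(v\cdot\zeta)}{(a\cdot\zeta-z)^3}-\frac{v^{i}a^{i'}+v^{i'}a^{i}}{(a\cdot\zeta-z)^2}$$

has no pole, for every $i'\ne i$. Recall that $a^i\ne0$. If some $a^{i'}\ne0$, then $v\cdot\zeta$ vanishes on a hyperplane that misses the origin, so $v=0$. Otherwise $v^{i'}=0$ for all $i'\ne i$. □

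*Proof of Proposition 1.* (i) Suppose $A^lu_i$ and $A^{l'}u_{i'}$ are parallel, with $l\ge l'$. Then $A^{l-l'}u_i$ is parallel to $u_{i'}$, so $i=i'$. If $l>l'$, the factor of proportionality is an eigenvalue of $A^{l-l'}$ and has modulus less than one. This proves A4.

Under (S1), the first identity in (S2) gives $\dot K_\pi=0$. The second then gives $-R_V=\sum_ig_i(\zeta_i)$. By Lemma 1, $V$ is diagonal, and $V_{ii}=0$ unless $Au_i=A_{ii}u_i$. In that remaining case,

$$0=\dot Bu_i=kA_{ii}^{k-1}V_{ii}u_i.$$

Thus $V=0$ and $g=0$, which proves A5.

(ii) Let $(A',\sigma',G')$ give the same $B$ and residual law. The zeros of the residual mgf form hyperplanes with exactly $nk$ normal directions. So the second representation has exactly one column in each of these directions.

If its column with label $i$ equals $ca_j$, comparing zeros shows that $cW_i'$ has the law of $W_{i(j)}$. Applied to the column $u_i$, this gives $G_i'=G_i^0$. Applied to any other column, it then gives $i(j)=i$ and $c=1$.

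Summing the columns with each label yields $\sum_{l<k}A'^l=\sum_{l<k}A^l=:U$. Finally, $(I-A')U=I-B=(I-A)U$, and $U$ is invertible. Hence $A'=A$. □

*Proof of Theorem 1.* Take a direction $V$ and a polynomial tuple $m$. Put $s=V\cdot\dot\ell-\mathcal Sm$ and $\tau^2=\mathbb Es^2$. The infimum of $\tau^2$ over $m$ is $V^\top\mathcal IV$.

The pair $(V,m)$ changes $\kappa_i$ to first order by $-m_i/M_i$. It changes the residual moment of multi-index $\alpha$ by $\mathbb E[s\,\varepsilon_t^\alpha]$, and

$$\dot B\operatorname{Cov}(y_t)=\mathbb E[s\,\varepsilon_ty_{t-1}^\top].$$

By Cauchy–Schwarz, the changes in $B$ and in any fixed set of residual cumulants are $O(\tau)$. Assumption A5 gives $|V|\le C\tau$, which proves (i).

In (ii), the stationary law does not depend on $k$, and the residual moments are bounded in $k$. Also $\|B^r\|\le Ce^{-cr}$ uniformly in $k$. By the first identity in (S2), each Taylor coefficient of $\dot K_\pi$ is $O(\tau)$ uniformly in $k$. By the second, so is each mixed coefficient of $R_V$.

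By Lemma 1, finitely many of these mixed coefficients define a linear map of $V$ whose kernel contains only diagonal matrices. This map does not depend on $k$. Hence $V_{ii'}^2\le C\,V^\top\mathcal IV$ for all $V$ and $k$, which is equivalent to the claim. □

*Proof of Corollary 1.* The columns are pairwise nonparallel, so A4 holds. The zeros of the mgf determine their lines, so A3 holds.

For A5 we use the classical Darmois–Skitovich elimination. Fix $j$, and for each $l\ne j$ choose $d_l$ with $d_l\cdot a_l=0$ and $d_l\cdot a_j=1$. Apply $\prod_{l\ne j}(d_l\cdot\nabla)^2$ to (S1), and then $v\cdot\nabla$ with $v\perp a_j$. The result is

$$(\dot a_j\cdot v)\,\kappa_{i(j)}^{(2J-1)}=0.$$

The function $\kappa_{i(j)}$ is not a polynomial, because its exponential has zeros. Thus every $\dot a_j$ is parallel to $a_j$, and $V=0$. The tensors $a_j^{\otimes r}$ are linearly independent for every $r\ge2$, as contraction with a generic vector shows. So $g=0$. □

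## 2. Proof of Theorem 2 in Section 3.3

### 2.1. A scale of norms

Let $\gamma$ be the standard Gaussian density, and write $p_0=\gamma e^\Lambda$. The derivatives of $\Lambda$ of order at least one are cumulants of laws on a fixed compact set, so each is bounded. For real $r$ and $\epsilon>0$ define

$$\|F\|_r^2=\int_{\mathbb C^n}|F|^2\omega_r,\qquad \omega_r(\zeta)=\langle\zeta\rangle^{2r}e^{-|\zeta|^2-\Lambda(2\operatorname{Re}\zeta)},\qquad [F]_\epsilon=\sup_\zeta|F(\zeta)|e^{-\epsilon|\zeta|^2}.$$

Clearly $\|F\|_r\le C[F]_\epsilon$ when $\epsilon<1/2$. The mean value inequality gives

$$[F]_{1/2+\epsilon}\le C_{r,\epsilon}\|F\|_r.\tag{S3}$$

Call $F$ *elementary* if it is a finite sum of polynomials times mgfs of compactly supported signed measures, all real. The components of $\dot\ell(\cdot,0)$ are elementary, as is $\mathcal Sm$ for polynomial $m$. Write $N=\zeta\cdot\nabla$, and likewise $N=t\,d/dt$ in one variable.

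**Lemma 2.** *If $F$ is the transform (4) of $s$, then $\|F\|_0\asymp\|s\|$. For elementary $F,F'$ and every real $r$:*

*(a) $|\langle F,F'\rangle|\le C\|F\|_r\|F'\|_{-r}$;*

*(b) $|\langle NF,F'\rangle-\langle F,NF'\rangle|\le C\|F\|_r\|F'\|_{1-r}$;*

*(c) $\|NF\|_r\le C\|F\|_{r+2}$ and $\|F\|_{r+2}\le C(\|NF\|_r+\|F\|_{r+1})$.*

*Proof.* Put $U=se^\Lambda$, $\zeta=\xi+\mathrm i\eta$ and $\phi_\zeta(x)=e^{-|x-2\xi|^2/4-\mathrm i\eta\cdot x}$. Completing the square gives

$$|F(\zeta)|e^{-|\zeta|^2/2}=c\,\Big|\int U\gamma^{1/2}\,\overline{\phi_\zeta}\,dx\Big|.$$

Apply Plancherel's theorem in $\eta$, and then integrate in $\xi$. Since $\Lambda$ is Lipschitz, we get $\|F\|_0^2\asymp\int U^2e^{-\Lambda}\gamma=\|s\|^2$.

Let $w$ be $e^{-\Lambda}$ or one of its first derivatives. All derivatives of $w$ are $O(e^{-\Lambda})$. Integration by parts gives, for every $K$,

$$\Big|\int\phi_\zeta\overline{\phi_{\zeta'}}\,w\,dx\Big|\le Ce^{-\Lambda(\xi+\xi')-|\xi-\xi'|^2/2}\langle\eta-\eta'\rangle^{-K}\le\frac{Ce^{-\Lambda(2\xi)/2-\Lambda(2\xi')/2}}{\langle\zeta-\zeta'\rangle^{K}}.$$

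Expand $U\gamma^{1/2}$ and $U'\gamma^{1/2}$ in the $\phi_\zeta$ by windowed Fourier inversion. Young's inequality, together with $\langle\zeta'\rangle^r\le C\langle\zeta\rangle^r\langle\zeta-\zeta'\rangle^{|r|}$, gives

$$\Big|\int UU'w\gamma\Big|\le C\|F\|_r\|F'\|_{-r}.\tag{S4}$$

Taking $w=e^{-\Lambda}$ proves (a).

The weight $\omega_r$ varies by a bounded factor on the ball of radius $1/\langle\zeta\rangle$ about $\zeta$. Cauchy's estimate therefore gives $\|\nabla F\|_r\le C\|F\|_{r+1}$, and hence the first part of (c).

Under (4), $\nabla F$ corresponds to $\nabla U$, and $NF$ to $(x\cdot\nabla-\nabla\cdot\nabla)U$. Gaussian integration by parts shows that the difference in (b) equals

$$\int(U'\nabla U-U\nabla U')\cdot\nabla(e^{-\Lambda})\,\gamma.$$

Now (S4) proves (b).

Finally, $2\operatorname{Re}(\bar FNF)$ is the Euler derivative of $|F|^2$ on $\mathbb R^{2n}$. Integration by parts gives

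$$\operatorname{Re}\int\bar F\,NF\,\omega_{r+1}=\int|F|^2\big(|\zeta|^2+O(\langle\zeta\rangle)\big)\omega_{r+1}.$$

Cauchy–Schwarz yields the second part of (c). □

### 2.2. Separation of the sources

Put $\alpha_i=\max\{|a_j|:i(j)=i\}$ and $b_j=a_j/\alpha_{i(j)}$. Then $|b_j|\le1$, and each label has a $b_j$ of unit length. By A4, no two $b_j$ of unit length are parallel. So there is $\lambda\in(1,2)$ such that

$$|b_j\cdot\zeta|^2+|b_l\cdot\zeta|^2\le\lambda|\zeta|^2\qquad(j\ne l,\ \zeta\in\mathbb C^n).\tag{S5}$$

In particular, $|b_l\cdot b_j|\le\rho:=\sqrt{\lambda-1}<1$ when $|b_j|=1$ and $l\ne j$.

**Lemma 3.** *(a) Let $g_i=O(t^2)$ be analytic on $|t|\le\alpha_ir_0$. If $|\sum_jg_{i(j)}(a_j\cdot\zeta)|\le\delta$ for $|\zeta|\le r_0$, then $|g_i(\alpha_it)|\le C\delta$ for $|t|\le r_0/2$.*

*(b) For each $\epsilon'>0$ there is $\epsilon>0$ with the following property. Let the entire functions $m_i$ be bounded by $\delta$ on a fixed disc about $0$, and suppose that for all $j$ and $\zeta$,*

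$$|m_{i(j)}(a_j\cdot\zeta)M_{-j}(\zeta)|\le C_0e^{\epsilon|\zeta|^2}\Big(\delta e^{|\zeta|^2/2}+\sum_{l\ne j}|m_{i(l)}(a_l\cdot\zeta)|\Big).$$

*Then $|m_i(\alpha_it)|\le C\delta e^{(1/2+\epsilon')|t|^2}$, with $C$ independent of $m$ and $\delta$.*

*Proof.* (a) Write $g_i(\alpha_it)=\sum_rg_{i,r}t^r$. On a line $\zeta=tb_j$ with $|b_j|=1$, the coefficient of $t^r$ in the sum is

$$g_{i(j),r}+\sum_{l\ne j}g_{i(l),r}(b_l\cdot b_j)^r.$$

Once $J\rho^r\le1/2$, Cauchy's estimate gives $\max_i|g_{i,r}|\le2\delta r_0^{-r}$. For each of the finitely many remaining $r\geq2$, the forms $\sum_{i(j)=i}(a_j\cdot\zeta)^r$ are linearly independent by A5. The same bound then holds with another constant. Now sum over $r$.

(b) Let $\mu(r)=\max_i\max_{|t|\le r}|m_i(\alpha_it)|$. Choose $\eta>0$ so small that $(1+\eta)^2<\min(2,1+\epsilon')$ and $\rho'=(1+\eta)\rho<1$.

Restrict the hypothesis to the same lines as in (a), and apply E1 to $M_{-j}(tb_j)$. The maximum principle gives

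$$\mu(r)\le Ce^{2\epsilon r^2}\big(\delta e^{(1+\eta)^2r^2/2}+\mu(\rho'r)\big).$$

For small $\epsilon$, the function $\tilde\mu(r)=\mu(r)e^{-(1/2+\epsilon')r^2}$ therefore satisfies

$$\tilde\mu(r)\le C\delta+Ce^{-cr^2}\tilde\mu(\rho'r).$$

Beyond a fixed radius, the factor $Ce^{-cr^2}$ is at most $1/2$. From within that radius, a bounded number of iterations reaches the initial disc. Thus $\tilde\mu\le C\delta$. □

**Lemma 4.** *Let $m\in\bigcup_d\mathcal P_d$, and let $F_j$ be the $j$th summand in (5). For every real $r$, both $\|F_j\|_r$ and $\max_{|t|\le1}|m_i(t)|$ are at most $C_r\|\mathcal Sm\|_r$.*

*Proof.* Put $\delta=\|\mathcal Sm\|_r$. Near the origin, divide $\mathcal Sm$ by $\prod_jM_{i(j)}(a_j\cdot\zeta)$ and apply Lemma 3(a) to $g_i=m_i/M_i$. This gives $|m_i|\le C\delta$ on a fixed disc. By (S3) and the identity $F_j=\mathcal Sm-\sum_{l\ne j}F_l$, Lemma 3(b) applies for every $\epsilon'>0$. This proves the bound on $m_i$.

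Choose $\lambda'\in(\lambda/2,1)$. By (S5), the cones $\Gamma_j=\{|b_j\cdot\zeta|^2>\lambda'|\zeta|^2\}$ are disjoint. For small $\epsilon'$, Lemma 3(b) gives

$$|F_j(\zeta)|\le C\delta e^{(1/2-c)|\zeta|^2}\qquad(\zeta\notin\Gamma_j).$$

Inside $\Gamma_j$, the function $F_j$ differs from $\mathcal Sm$ by the other summands, all of which satisfy this bound there. Integrating proves the claim. □

### 2.3. A commutator bound and the conclusion

**Lemma 5.** *Let $a\in\mathbb R^n$ be nonzero, and let $F$ be an entire multiple of $M_i(a\cdot\zeta)$. For every real $r$ and $\epsilon>0$,*

$$\big\|F\cdot(M_i'/M_i)(a\cdot\zeta)\big\|_r\le\epsilon\|F\|_{r+1}+C_\epsilon\|F\|_r.$$

*Proof.* Rotate so that $a\cdot\zeta=|a|t$, where $t$ is the first coordinate, and fix the other coordinates. Put $M(t)=M_i(|a|t)$. For each zero $z$ of $M$, both $f=F$ and $f=F/(t-z)$ satisfy

$$|f(t)|^2\omega_r(t)\le C\int_{|t'-t|\le3}|F(t')|^2\omega_r(t')\,dt'.\tag{S6}$$

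To see this, apply the mean value inequality to the entire function $t'\mapsto f(t')e^{-\bar tt'}$ on the annulus $2\le|t'-t|\le3$, noting that $\log\omega_r+|t|^2$ is Lipschitz. This proves (S6) for $f=F$, and for $f=F/(t-z)$ when $|t-z|\le1$. When $|t-z|>1$, use $|f(t)|\le|F(t)|$.

Now use E2, and fix a large $D$. Zeros at distance at least $D$ from $t$ contribute at most $C\langle t\rangle/D$ to $|M'/M|$. By E3 there are only $o(|t|)$ other zeros, and (S6) applies to each. Hence $|FM'/M|^2\omega_r$ is at most $(\epsilon\langle t\rangle+C_\epsilon)^2$ times the integral in (S6). Integrate over all coordinates and rescale $\epsilon$. □

*Proof of Theorem 2.* For polynomial tuples write $|m|_r=\|\mathcal Sm\|_r$. The commutator $E=N\mathcal S-\mathcal SN$ is

$$Em=\sum_j\sum_{l\ne j}F_j\,(a_l\cdot\zeta)\,\frac{M_{i(l)}'}{M_{i(l)}}(a_l\cdot\zeta).$$

Lemmas 4 and 5 give, for every $\epsilon>0$,

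$$\|Em\|_r\le\epsilon|m|_{r+2}+C_\epsilon|m|_{r+1}.\tag{S7}$$

With Lemma 2(c), this yields

$$|Nm|_r\le C|m|_{r+2},\qquad|m|_{r+2}\le C\big(|Nm|_r+|m|_{r+1}\big).\tag{S8}$$

Let $m=m^{(d)}\in\mathcal P_d$ minimize $\|s-\mathcal Sm\|$, so that $|m|_0\le C$. Fix an integer $K\ge2$, and put $X=|m|_{2K}$ and $X'=|m|_{2K-1}$. We show that $X$ is bounded in $d$.

Since $N^{2K}m\in\mathcal P_d$, the normal equation, Lemma 2(a) and (S8) give

$$|\langle\mathcal Sm,\mathcal SN^{2K}m\rangle|=|\langle s,\mathcal SN^{2K}m\rangle|\le C\|s\|_{4K}|m|_0\le C.$$

Move $K$ factors of $N$ from the right argument to the left, one at a time. At step $\nu=0,\dots,K-1$, put $f=N^\nu m$, $g=N^{2K-1-\nu}m$ and $r=2K-2\nu$. By Lemma 2(a,b),

$$|\langle\mathcal SNf,\mathcal Sg\rangle-\langle\mathcal Sf,\mathcal SNg\rangle|\le C\big(|f|_r|g|_{1-r}+\|Ef\|_{r-2}|g|_{2-r}+|f|_r\|Eg\|_{-r}\big).$$

By (S8), $|f|_r$ and $|g|_{2-r}$ are $O(X)$, while $|f|_{r-1}$ and $|g|_{1-r}$ are $O(X')$. So (S7) bounds each error by $C\epsilon X^2+C_\epsilon XX'$.

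Iterating (S8) also gives $X\le C(|N^Km|_0+X')$. Since $X'\le X$, we obtain

$$X^2\le C+C\epsilon X^2+C_\epsilon XX',$$

with $C$ independent of $\epsilon$. Choose $\epsilon$ small. Then use $X'\le\eta X+C_\eta|m|_0$ with $\eta$ small. It follows that $X\le C_K$, uniformly in $d$.

Finally, $m^{(d+1)}-(d+1)^{-K}N^Km^{(d+1)}$ belongs to $\mathcal P_d$, because its top coefficients cancel. Since $\mathcal Sm^{(d)}$ is the projection of $\mathcal Sm^{(d+1)}$ onto $\mathcal S\mathcal P_d$,

$$\|\mathcal Sm^{(d+1)}-\mathcal Sm^{(d)}\|\le(d+1)^{-K}\|\mathcal SN^Km^{(d+1)}\|\le C_Kd^{-K}.$$

The sequence $\mathcal Sm^{(d)}$ converges to $\Pi s$. Summing proves the theorem, as $K$ is arbitrary. □

## 3. Proof of Theorem 3 in Section 4.1

Let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, and define

$$\operatorname{dist}(\vartheta)=\|B(\theta)-B_0\|+H(p_\vartheta,p_0),\qquad r_{\vartheta,y}=p_{\vartheta,y}/p_0-1.$$

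Put

$$\tau_i=\sigma_i^2-(\sigma_i^0)^2,\qquad\tilde M_i(t)=e^{\tau_it^2/2}\int e^{tw}\,dG_i(w),\qquad\Delta_i=\tilde M_i-M_i.$$

The transform of $p_{\vartheta,y}/p_0$ is

$$F_{\vartheta,y}(\zeta)=\exp\big(P_\theta(\zeta)+\zeta\cdot(B(\theta)-B_0)y\big)\prod_j\tilde M_{i(j)}(a_j(\theta)\cdot\zeta),\tag{S9}$$

where $P_\theta$ is a quadratic form, smooth in $\theta$, with $P_{\theta_0}=0$.

Every $p_\vartheta$ is a Gaussian mixture whose means and covariance lie in fixed compact sets, the covariance being nonsingular. In particular, $|\partial_\theta\log p_{\vartheta,y}(x)|\le C(1+|x|+|y|)^2$.

### 3.1. Linearization

**Lemma 6.** *Fix $\epsilon>0$. There is $c>0$ such that, if $\delta$ is small, $\operatorname{dist}(\vartheta)\le\delta$ and $|y|\le1/\delta$, then*

$$|\theta-\theta_0|\le C\delta,\qquad[\Delta_i]_\epsilon\le C\delta^c,\qquad|\tau_i|\le C(\log(1/\delta))^{-1/2}.$$

*Moreover $\|r_{\vartheta,y}\|\le C\delta\langle y\rangle$. The function $\mathcal S\Delta$ lies in $\mathcal T$ and has norm at most $C\delta$, and*

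$$\big\|r_{\vartheta,y}-(\theta-\theta_0)\cdot\dot\ell(\cdot,y)-\mathcal S\Delta\big\|\le C\delta^{1+c}\langle y\rangle^2.\tag{S10}$$

*Proof.* If $\operatorname{dist}(\vartheta)=0$, then $\theta=\theta_0$ by A3, and the noise laws agree by Lemma 3(a). The growth of their mgfs then gives $\sigma=\sigma^0$, and hence $G=G^0$. By compactness, $\vartheta\to\vartheta_0$ as $\delta\to0$, with weak convergence of $G$. In particular $\tau_i\to0$. So for any fixed $\epsilon>0$, the functions $\tilde M_i$ and their first two derivatives are bounded in $[\cdot]_\epsilon$ once $\delta$ is small.

By Cauchy–Schwarz, residual moments of any fixed order differ from the true ones by $O(\delta)$. Thus A5 gives $|\theta-\theta_0|\le C\delta$. For $\vartheta'=(\theta_0,\sigma,G)$, the bound on the $\theta$-score then gives $H(p_{\vartheta'},p_0)\le C\delta$.

*Step 1: the chi-squared distance.* The ratio $R=p_{\vartheta'}/p_0$ tends to $1$ locally uniformly. Also $\nabla\log p_0=-x+O(1)$, and $|\nabla\log R|\le C+|x|/8$ for small $\delta$.

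On a ray from the origin, let $v_1$ be the first radius at which $R=4$, if there is one. This radius is large. Before it, $(R-1)^2\le9(\sqrt R-1)^2$. Beyond it, both $R^2p_0v^{n-1}$ and $p_0v^{n-1}$ have logarithmic derivative at most $-v/2$ in the radius $v$. Hence

$$\int_{v_1}^\infty(R-1)^2p_0v^{n-1}dv\le Cp_0(v_1)v_1^{n-2}\le C\int_{v_1}^{v_1+1/v_1}(\sqrt R-1)^2p_0v^{n-1}dv.$$

The last inequality holds because $R\ge2$ and $p_0\ge cp_0(v_1)$ on that interval. Integrating over rays gives $\|R-1\|\le C\delta$.

*Step 2: the individual sources.* By (S3), $[F_{\vartheta',0}-F_{\vartheta_0,0}]_{1/2+\epsilon}\le C\delta$. Taking logarithms near the origin, Lemma 3(a) gives $|\Delta_i|\le C\delta$ on a fixed disc. For every $j$, with the natural notation,

$$F_{\vartheta',0}-F_{\vartheta_0,0}=\Delta_{i(j)}(a_j\cdot\zeta)M_{-j}+\tilde M_{i(j)}(a_j\cdot\zeta)(\tilde M_{-j}-M_{-j}).$$

Telescoping the last difference verifies the hypothesis of Lemma 3(b) for $\Delta$. Take a weighted geometric mean of its conclusion and the bound $[\Delta_i]_\epsilon\le C$. For any fixed $\omega\in(0,1]$ and $\epsilon>0$, and for small $\delta$, we get

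$$|\Delta_i(\alpha_it)|\le C\delta^\omega e^{(\omega/2+\epsilon)|t|^2}.\tag{S11}$$

Small $\omega$ gives the asserted bound on $[\Delta_i]_\epsilon$. With $\omega=1$, and $t$ a small multiple of $\sqrt{\log(1/\delta)}$, we get $|\Delta_i(t)|\le M_i(t)/2$. Since the mgfs of $G_i$ and $G_i^0$ lie in $[e^{-bt},e^{bt}]$, this implies $|\tau_i|t^2/2\le2bt+1$. The bound on $\tau_i$ follows.

*Step 3: interactions.* The function $F_{\vartheta',0}-F_{\vartheta_0,0}-\mathcal S\Delta$ is a finite sum of products, each containing at least two factors $\Delta$. Choose $1/2<\omega<1/\lambda$. By (S5) and (S11), each product is at most

$$C\delta^{2\omega}\exp\big((\omega\lambda/2+C\epsilon)|\zeta|^2\big).$$

For small $\epsilon$ its norm is $O(\delta^{2\omega})$, and $2\omega>1$. Together with Step 1, this gives $\|\mathcal S\Delta\|\le C\delta$. The Taylor polynomials of $\Delta_i$ converge in $[\cdot]_{2\epsilon}$, so $\mathcal S\Delta\in\mathcal T$.

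It remains to expand (S9) in $\theta$ about $\theta_0$, in the norm $[\cdot]_{1/4}$. The second derivative is $O(\langle y\rangle^2)$. The first derivative at $\vartheta'$ differs from that at $\vartheta_0$ by $O(\delta^c\langle y\rangle)$. This proves (S10) and the bound on $r_{\vartheta,y}$. □

### 3.2. Nearly least favorable paths inside the model

Fix any $C_1$, and put $\delta_T=(\log T)^{C_1}/\sqrt T$. Call a quantity *negligible* if it is $O((\log T)^{-K})$ for every $K$, uniformly in the parameters concerned.

**Lemma 7.** *For large $T$ and every $\vartheta$ with $\operatorname{dist}(\vartheta)\le\delta_T$, there are vectors of polynomials $q_i$, bounded by $T^{o(1)}$ on $[-b,b]$, with the following properties. For $|h|\le\delta_T$, the parameter*

$$\vartheta_h=\big(\theta+h,\ \sigma,\ ((1-h\cdot q_i)G_i)_i\big)$$

*belongs to the model, and $\operatorname{dist}(\vartheta_h)\le C\delta_T$. For $|y|\le\log T$, the norm*

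$$\|\partial_hp_{\vartheta_h,y}/p_0-\psi(\cdot,y)\|$$

*is negligible.*

*Proof.* Let $d=\lfloor(\log T)^{1/(20+8\beta)}\rfloor$ and $D=d^2$. By Lemma 6, $|\tau_i|D^{4+2\beta}\to0$.

Treat one component of $h$ at a time. Let $m=m^{(d)}$ be the corresponding approximation from Theorem 2, whose error is negligible. By Lemma 4, its coefficients are bounded. Fix a label $i$ and drop it from the notation.

For a polynomial $g$ of degree at most $2D$, let $\|g\|_*$ be its maximum modulus on the support of $G^0$. Markov's polynomial inequality gives $\|g'\|_*\le CD^2\|g\|_*$. The Bernstein–Walsh inequality bounds $g$ by $e^{CD}\|g\|_*$ on any fixed disc. Markov's inequality and A2 also give

$$\int g^2\,dG^0\ge cD^{-2\beta}\|g\|_*^2.$$

The mgf of $G$ is $e^{-\tau t^2/2}(M+\Delta)$. So for $\deg g\le D$, with $\partial=d/dw$,

$$\int g^2\,dG=\int e^{-\tau\partial^2/2}(g^2)\,dG^0+\big[\Delta(\partial)e^{-\tau\partial^2/2}(g^2)\big](0).$$

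All the operator series here terminate. The first term differs from $\int g^2dG^0$ by at most $C|\tau|D^4\|g\|_*^2$. The second is at most $T^{-c}e^{CD\log D}\|g\|_*^2$, by Lemma 6 and Cauchy's estimates. Consequently,

$$\int g^2\,dG\ge cD^{-2\beta}\|g\|_*^2\qquad(\deg g\le D).\tag{S12}$$

The linear functional $g\mapsto[m(\partial)e^{-\tau\partial^2/2}g](0)$ is bounded by $e^{CD}\|g\|_*$, since $(d+1)!\le e^{CD}$. By (S12), on polynomials of degree at most $D$ it equals $\int gq\,dG$, where $q$ is a polynomial of degree at most $D$ with $\sup_{[-b,b]}|q|\le e^{CD}=T^{o(1)}$.

Since $m=O(t^2)$, we have $\int q\,dG=\int wq\,dG=0$. Thus $\vartheta_h$ belongs to the model.

By construction, the error

$$\mathcal E(t)=e^{\tau t^2/2}\int e^{tw}q(w)\,dG(w)-m(t)$$

vanishes to order greater than $D$ at zero. It is bounded by $\exp(CD+C|t|+|\tau||t|^2)$. Schwarz's lemma on $|t|\le D$ gives $|\mathcal E(t)|\le e^{CD}D^{-D/4}$ for $|t|\le D^{3/4}$. Outside that disc, the factor $e^{-\epsilon|t|^2}$ dominates the growth bound. So $[\mathcal E]_\epsilon$ is negligible for each fixed $\epsilon>0$.

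Along the path, $\tilde M_i$ becomes $\tilde M_i-h\cdot(m_i+\mathcal E_i)$. Since $[m_i]_\epsilon\le T^{o(1)}$, this stays within $T^{-c}$ of $M_i$ in $[\cdot]_\epsilon$. Differentiating (S9) now shows that

$$\partial_hF_{\vartheta_h,y}-\big(\dot\ell(\cdot,y)-\mathcal Sm\big)$$

is negligible in $[\cdot]_{1/4}$. Theorem 2 gives the assertion about $\psi$.

Integrating along the path at $y=0$ gives $\|r_{\vartheta_h,0}\|\le C\delta_T$. Hence $\operatorname{dist}(\vartheta_h)\le C\delta_T$. □

### 3.3. A covering bound and a preliminary rate

Both $y_t$ and $\varepsilon_t$ are sums of a Gaussian vector and a bounded vector. We may therefore work on the event that $|y_t|,|\varepsilon_t|\le\log T$ for all $t\le T$, whose probability tends to one.

Let $s_{\vartheta,h}(x,y)=\partial_h\log p_{\vartheta_h,y}(x)$ be the score along a path from Lemma 7. It is a conditional expectation of the score for the model in which the $W$'s are also observed. Hence

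$$|s_{\vartheta,h}(x,y)|\le T^{o(1)}(1+|x|+|y|)^2.\tag{S13}$$

*Covering bound.* On the region $|y|\le\log T$, $|x|\le C\log T$, the family of all $\log p_{\vartheta,y}(x)$ and the family of all $s_{\vartheta,h}$ have uniform $T^{-2}$-nets of size $\exp(C\log^7T)$.

Indeed, the densities are at least $e^{-C\log^2T}$ on this region. They and their $h$-derivatives are sums of integrals of Gaussian kernels, or their $\theta$-derivatives, against product measures on $[-b,b]^J$ of total variation at most $T^{o(1)}$. The kernels are entire in the mixing variables and are bounded by $e^{C\log^2T}$ on the polydisc of radius $2b$. Truncating their Taylor series at degree $\log^3T$ in each variable leaves an error of at most $e^{-c\log^3T}$. It therefore suffices to specify the Euclidean parameters, and the first $\log^3T$ moments of each factor measure, to accuracy $e^{-\log^4T}$. The nets can be chosen inside the families.

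**Lemma 8.** *For every $C_2$ there is $C_3$ such that, with probability tending to one, every $\vartheta$ satisfying $L_T(\vartheta)\ge L_T(\vartheta_0)-(\log T)^{C_2}$ has $\operatorname{dist}(\vartheta)\le(\log T)^{C_3}/\sqrt T$.*

*Proof.* Put $H_t=H(p_{\vartheta,y_{t-1}},p_0)$. For fixed $\vartheta$, the products

$$\prod_t(p_{\vartheta,y_{t-1}}/p_0)^{1/2}(\varepsilon_t)\,e^{H_t^2/2}$$

form a nonnegative supermartingale starting at one. Apply Markov's inequality and a union bound over the net. Passing to a net point changes $L_T$ and each $H_t$ by $O(1/T)$, provided the constant defining the region is large. So, with probability tending to one, simultaneously for all $\vartheta$,

$$L_T(\vartheta)-L_T(\vartheta_0)+\sum_tH_t^2\le C\log^7T.$$

When $|y_{t-1}|\le1$, comparing means gives $|(B(\theta)-B_0)y_{t-1}|\le CH_t$. By the ergodic theorem, $T^{-1}\sum_ty_ty_t^\top1\{|y_t|\le1\}$ has a positive definite limit. This gives the required bound on $\|B(\theta)-B_0\|$.

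Some $t$ with $|y_{t-1}|\le1$ has $H_t^2\le C\sum_{t'}H_{t'}^2/T$. Translations are uniformly Lipschitz in Hellinger distance on our class of densities, so the bound on $H(p_\vartheta,p_0)$ follows. □

### 3.4. The profile expansion

*Proof of Theorem 3.* We first show that, uniformly over $\operatorname{dist}(\vartheta)\le\delta_T$ and $|h|\le\delta_T$, and for every $K$,

$$\partial_hL_T(\vartheta_h)=Z_T-T\mathcal I(\theta+h-\theta_0)+O_P\big(\sqrt T(\log T)^{-K}\big).\tag{S14}$$

For $|y|\le\log T$, write $s=s_{\vartheta,h}(\cdot,y)$ and $r=r_{\vartheta_h,y}$. Then

$$s=\partial_hp_{\vartheta_h,y}/p_0-sr.$$

By (S13) and Lemma 6, $\|sr\|\le T^{-1/2+o(1)}$. Here the region $|x|>\log T$ is controlled by the Gaussian decay of $p_0$ and $p_{\vartheta_h,y}^2/p_0$. Lemma 7 therefore shows that $\|s-\psi(\cdot,y)\|$ is negligible.

We split the sum of scores into its conditional mean and a martingale.

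*The conditional mean.* Since $\int sp_{\vartheta_h,y}=0$, we have $\int sp_0=-\langle s,r\rangle$. Replacing $s$ by $\psi(\cdot,y)$ on the right costs a negligible multiple of $T^{-1/2}$. Insert (S10) for $\vartheta_h$ and sum over $y=y_{t-1}$. There are three terms.

1. The matrix $\langle\psi(\cdot,y),\dot\ell(\cdot,y)^\top\rangle$ is quadratic in $y$ and has stationary mean $\mathcal I$. Its sum along the stable VAR is $T\mathcal I+O_P(\sqrt T)$.
2. We have $\psi(\cdot,0)\perp\mathcal S\Delta$, and $\psi$ is affine in $y$. So the sum of the terms $\langle\psi(\cdot,y),\mathcal S\Delta\rangle$ is $O(\delta_T|\sum_ty_{t-1}|)=O_P(\delta_T\sqrt T)$.
3. The remainders sum to $O(T^{1/2-c})$.

The conditional means thus sum to $-T\mathcal I(\theta+h-\theta_0)$, up to the error allowed in (S14).

*The martingale.* Truncate the scores to $|x|,|y|\le\log T$. On our event this leaves their observed values unchanged, and changes their conditional means by $O(T^{-2})$.

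Let $s^\circ$ be the truncated score for $(\vartheta_0,0)$. By Chebyshev's inequality for martingales, its conditionally centered sum differs from $Z_T$ by an allowed error.

Each conditionally centered difference $s-s^\circ$ is bounded by $T^{o(1)}$ and has negligible conditional variance. Freedman's (1975) inequality states that a martingale with increments bounded by $a$ and total conditional variance at most $v$ exceeds $z$ in modulus with probability at most $2\exp(-z^2/(2v+2az))$. Apply it componentwise, with a union bound over the net of size $\exp(C\log^7T)$. The supremum of the centered sums is $O_P(\sqrt T(\log T)^{-K})$ for every $K$. This proves (S14).

Integrating (S14) along the segment from $0$ to $h$ gives, uniformly,

$$L_T(\vartheta_h)-L_T(\vartheta)=Q_T(\theta+h)-Q_T(\theta)+o_P(1).\tag{S15}$$

This holds for every choice of the exponent $C_1$ in $\delta_T$.

*(i)* Take $\theta$ in the stated ball. A maximizer of $L_T$ at $\theta_0$ satisfies the hypothesis of Lemma 8. Moving it by $h=\theta-\theta_0$ and using (S15) gives

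$$\mathrm{pl}_T(\theta)\ge\mathrm{pl}_T(\theta_0)+Q_T(\theta)+o_P(1).$$

Since $Z_T=O_P(\sqrt T)$, the right side is at least $L_T(\vartheta_0)$ minus a fixed power of $\log T$. So Lemma 8 also applies to a maximizer at $\theta$. Moving that maximizer by $h=\theta_0-\theta$, with a larger $C_1$, gives the reverse inequality. All bounds are uniform in $\theta$.

*(ii)* By Lemmas 8 and 6, $\hat\theta$ lies in a ball of the kind in (i), with probability tending to one. So does the maximizer $\theta^*=\theta_0+\mathcal I^{-1}Z_T/T$ of $Q_T$. Since $\mathrm{pl}_T(\hat\theta)\ge\mathrm{pl}_T(\theta^*)$, part (i) gives

$$T(\hat\theta-\theta^*)^\top\mathcal I(\hat\theta-\theta^*)=o_P(1).$$

The summands of $Z_T$ are stationary, ergodic, square-integrable martingale differences. Thus $Z_T/\sqrt T\Rightarrow\mathcal N(0,\mathcal I)$, and the limit law follows.

Now consider the sequences $(h,g)$ in the definition of regularity. In the corresponding finite-dimensional submodels, the derivatives of the log-density are polynomially bounded. Taylor expansion and the same martingale limit theorem give local asymptotic normality, with score $h\cdot\dot\ell+s_g$, where $s_g\in\mathcal T$. We have

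$$\mathbb E\big[\mathcal I^{-1}\psi\,(h\cdot\dot\ell+s_g)\big]=h,$$

so Le Cam's third lemma shows that $\hat\theta$ is regular.

Lemma 7 at $\vartheta_0$ and $h=0$ shows that the components of $\psi$ lie in the closure of these scores. Thus $\mathcal I^{-1}\psi$ is the canonical gradient. The convolution theorem (van der Vaart & Wellner, 1996, Theorem 3.11.2) states that the limit law of any regular estimator has, as a convolution factor, the centered normal law with the covariance of this gradient. That covariance is $\mathcal I^{-1}$.

*(iii)* The constrained maximizer has likelihood at least $L_T(\vartheta_0)$, so it too lies in a ball covered by (i). The statistic therefore equals

$$\min_{\theta\in\mathcal H}T(\theta-\theta^*)^\top\mathcal I(\theta-\theta^*)+o_P(1).$$

This converges in law to the squared distance of a standard normal vector from a subspace of codimension $r$. □

*Proof of the claims in Section 4.2.* Gaussian quadrature replaces any $G_i$ by a law on $[-b,b]$ with at most $m_T$ atoms and the same first $2m_T-1$ moments. By the proof of the covering bound, this changes $L_T$ by $O(1/T)$ on our event, uniformly in $\vartheta$.Lemma 8 does not require the fitted model to contain the truth. For a value of $k$ that cannot reproduce the observed law, compactness bounds $\operatorname{dist}$ away from zero. Its maximized likelihood is therefore below $L_T(\vartheta_0)$ with probability tending to one. □
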